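# Monte Carlo with the Surviving Trajectories of Coordinatewise Dacorogna–Moser Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Rosenthal proposed sampling a density $f$ by moving draws from a density $g$ along a Dacorogna–Moser flow built from one-dimensional integrals, discarding the trajectories that become unstable. We ask what the remaining trajectories sample when the differential equation is solved exactly. For positive $C^1$ densities on the unit cube, they sample the target conditioned on a set. Under correct normalization, the total variation error equals the probability of discarding. If the partial derivatives of the log-densities are bounded, the survival probability is within a dimension-free factor of the acceptance probability of a single rejection step, for every choice of weights and normalization. For distinct product measures with fixed positive $C^1$ factors and correct normalization, survival decays exponentially in the dimension, with the Chernoff information as its rate. The coordinates of a survivor then follow a tempered density proportional to $g^{1-s}f^s$, so that between two shifted Gaussians the sampler stops halfway. We also show that no $C^1$ flux computed from the coordinate hyperplanes through the current point is exact for all targets. In a periodic setting, however, adding a constant drift makes the error arbitrarily small.

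**Keywords:** Dacorogna–Moser flow; Rejection sampling; Chernoff information

## 1 Introduction

Let $\mu$ and $\nu$ be probability measures with densities $f$ and $g$ on $Q=I^d$, where $I$ is an open interval and $d\ge2$. We can draw from $\nu$ and would like to draw from $\mu$. The normalizing constant of $f$ is usually estimated, so we assume access to $h=cf$ for some $c>0$. Given weights $w_k\ge0$ with $\sum_k w_k=1$, the sampler of Brown and Rosenthal [2025] draws $X_0\sim\nu$ and solves

$$
\frac{dX_t}{dt}=\frac{b(X_t)}{(1-t)g(X_t)+th(X_t)},\qquad
b_k(x)=w_k\int_{\inf I}^{x_k}(g-h)(x_1,\dots,u,\dots,x_d)\,du \tag{1}
$$

up to time 1. This is the construction of Dacorogna and Moser [1990] with a flux that requires only one-dimensional quadrature. Brown and Rosenthal report that some trajectories become unstable and must be removed, and they leave open whether this is inherent to the method.

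The focus of this article is the distribution of the trajectories that are kept. Let $S$ be the event that the solution remains in $Q$ throughout $[0,1]$. Write $p=\mathbb P(S)$, and let $\hat\mu$ be the law of $X_1$ given $S$.

Our main contribution compares this sampler with the rule that draws $x\sim\nu$ and keeps it, unmoved, with probability $\min\{1,h(x)/g(x)\}$. For positive $C^1$ densities on the closed unit cube we prove

$$
\int \min\{g,h\}\ \le\ p\ \le\ (2+M)\int\min\{g,h\}.
$$

Here $M\le2\beta e^\beta$ whenever all first partial derivatives of $\log f$ and $\log g$ are bounded by $\beta$. We also bound the distance traveled by the survivors and the relative entropy of $\hat\mu$ with respect to a tempered measure. A version for product measures allows unbounded domains. For example, take $\nu=\mathrm N(0,1)^{\otimes d}$, $\mu=\mathrm N(m,1)^{\otimes d}$ and $c=1$. Then $p=\exp(-dm^2/8+o(d))$, and the empirical distribution of a survivor's coordinates tends to $\mathrm N(m/2,1)$, however the weights are chosen.

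The closest earlier work is [Heng et al., 2015, Section 3.2]. They consider the same coordinatewise construction along a geometric path of densities and attribute it to Barron and Luo [2007]. They observe that its flux does not vanish at infinity, and prove that trajectories explode with positive probability in a bivariate Gaussian example. The mechanism of the loss is therefore known. To our knowledge, its size, the law of the survivors and the effect of $c$ have not been determined. Exact flows are available from integrals of dimension up to $d$ [Heng et al., 2015] or from elliptic equations [Dacorogna and Moser, 1990, Chaintron and Picco, 2026].

The comparison rule is classical [Tierney, 1994], and its sample complexity is studied by Block and Polyanskiy [2023]. The asymptotics of its acceptance probability, and the appearance of tempered laws under rare conditioning, go back to Chernoff [1952], Bahadur and Ranga Rao [1960] and Csiszár [1984]. What we add is that the deterministic flow (1) obeys the same laws. Our upper bound counts crossings of a surface in space and time, an idea borrowed from transition state theory [Wigner, 1938]. All of our results concern exact solutions, and we do not analyze discretization error.

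Section 2 identifies $\hat\mu$ and determines when it equals $\mu$. Section 3 proves the comparison with rejection sampling and considers other fluxes. Section 4 treats product measures and Bayesian generalized linear models, and Section 5 concludes.

## 2 Monte Carlo with filtered Dacorogna–Moser flows

Write $\wedge$ and $\vee$ for minimum and maximum, $x_\pm=(\pm x)\vee0$, and $\mathrm{KL}$ for relative entropy. Total variation distance is the largest difference of probabilities over Borel sets. Let $g_{-k}=\int_I g\,dx_k$, and define $f_{-k}$ and $h_{-k}$ in the same way. We use two settings, the first being that of Brown and Rosenthal on a cube.

* **(C)** $I=(0,1)$, and $f,g$ are positive and continuously differentiable on $K=[0,1]^d$.
* **(P)** $f=f_0^{\otimes d}$ and $g=g_0^{\otimes d}$, where $f_0\ne g_0$ are positive, continuously differentiable probability densities on $I$.

In both settings $b$ is $C^1$ on $Q$ and $\operatorname{div}b=g-h$. Put

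$$
\rho_t=(1-t)g+th,\qquad v_t=b/\rho_t,\qquad L=\log(h/g),\qquad a=\int_Q g\wedge h .
$$

Let $D_t$ be the open set of initial points whose solution remains in $Q$ on $[0,t]$. The flow map $T_t$ is a $C^1$ diffeomorphism from $D_t$ onto an open set $A_t$. The time derivative of $\rho_t(T_t(x))\det\nabla T_t(x)$ equals $(h-g+\operatorname{div}b)(T_t(x))\det\nabla T_t(x)$, which is zero. Hence

$$
\rho_t(T_t(x))\det\nabla T_t(x)=g(x),\qquad x\in D_t. \tag{2}
$$

Changing variables gives, for every Borel $\varphi\ge0$,

$$
\mathbb E[\varphi(X_t);\,X_0\in D_t]=\int_{A_t}\varphi\rho_t\le\int_Q\varphi\rho_t. \tag{3}
$$

These identities hold for any $C^1$ flux with divergence $g-h$. For the flux (1) we have the following result.

**Theorem 1.** *Assume (C) or (P). Then*

$$
p\ \ge\ \sum_{k=1}^d w_k\int g_{-k}\wedge h_{-k}\ \ge\ a. \tag{4}
$$

*Moreover, $\hat\mu=\mu(\cdot\mid A_1)$ and $\mu(A_1)=p/c$, so that*

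$$
\|\hat\mu-\mu\|_{\mathrm{TV}}=1-p/c,\qquad \mathrm{KL}(\hat\mu\,\|\,\mu)=\log(c/p). \tag{5}
$$

*Under (C), $\hat\mu=\mu$ if and only if $cf_{-k}\le g_{-k}$ everywhere for each $k$ with $w_k>0$.*

*Proof.* Fix a compact interval $J\subset I$. Choose a $C^1$ function $\chi:I\to[0,1]$ that vanishes on $J$, is monotone on each side of $J$, and equals 1 outside a larger compact subinterval. A lost trajectory leaves every compact subset of $Q$, so $\sum_k\chi(x_k)$ reaches 1 along it. Bounding this sum by its initial value plus its total increase and applying (3),

$$
1-p\le\sum_k\nu(x_k\notin J)+\sum_k\int_Q\big(\chi'(x_k)b_k(x)\big)_+dx .
$$

Let $r_k^-$ and $r_k^+$ be the integrals of $h$ in $x_k$ over the parts of $I$ to the left and right of $J$. On the left $-b_k\le w_kr_k^-$, and on the right $b_k\le w_k(g_{-k}-h_{-k}+r_k^+)$. Since $|\chi'|$ integrates to 1 on each side,

$$
\int_Q\big(\chi'(x_k)b_k\big)_+\le w_k\Big[\int(g_{-k}-h_{-k})_++c\,\mu(x_k\notin J)\Big].
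$$

Letting $J$ increase to $I$ proves the first inequality in (4). The second follows from $g_{-k}\wedge h_{-k}\ge\int_I g\wedge h\,dx_k$. In particular $p>0$.

By (3) at $t=1$, the density of $\hat\mu$ is $cf\mathbf 1_{A_1}/p$. This proves the description of $\hat\mu$ and (5).

If $h_{-k}\le g_{-k}$ whenever $w_k>0$, then (4) gives $p\ge c$, and so $\hat\mu=\mu$. Conversely, assume (C) and suppose the inequality fails for some $k$ with $w_k>0$. Then $b_k(z)<0$ at a point $z$ in the relative interior of the face $\{x_k=1\}$. Near $z$ the velocity is bounded, and its $k$th component is at most a negative constant. Every point sufficiently close to $z$, run backward from time 1, therefore reaches this face at a positive time. These points lie outside $A_1$, so $\mu(A_1)<1$. □

When $c=1$, the criterion says that $f_{-k}=g_{-k}$ for every direction used. It fails for all weights when $g=1$ and $f=(\frac12+x_1)(\frac12+x_2)$, and a positive fraction of trajectories then cross the boundary of $K$. Thus [Brown and Rosenthal, 2025, Theorem 1] needs an additional hypothesis, because the integration by parts in its proof omits a boundary term.

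Theorem 1 also has two useful consequences. When $c=1$, the fraction of discarded trajectories is an unbiased estimate of the total variation error. Under (C), every sufficiently small $c$ gives exact samples, with survival probability $c$.

**Remark 2.** The first bound in (4) is attained for every $d$, $c$ and choice of weights. Take $g_0=1$ and $f_0(u)=\theta u^{\theta-1}$ on $(0,1)$, with $\theta>1$. Then $b_k=w_kx_k(1-h/\theta)$, so $\{h=\theta\}$ consists of equilibria and cannot be crossed. In $\{h>\theta\}$ the coordinates are nonincreasing and bounded away from zero, so every trajectory survives. In $\{h<\theta\}$ we have $0\le\frac{d}{dt}\log x_k\le1/(1-t)$, so every local backward solution from time 1 extends to time 0. Hence $p=\int_{h>\theta}g+\int_{h<\theta}h$. Integrating over $x_k$ first gives $p=\int1\wedge h_{-k}$ for each $k$.

## 3 Comparison of the filtered flow with rejection sampling

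Keeping a draw $x\sim\nu$ with probability $1\wedge(h/g)(x)$ succeeds with probability $a$. The retained point has the law $\omega$ with density $(g\wedge h)/a$. Under (C), define

$$
B=\max_k\sup_K\Big(\frac{g_{-k}}{g}\vee\frac{f_{-k}}{f}\Big),\qquad
M=B\max_k\sup_K|\partial_k\log(f/g)| .
$$

Thus $1/B$ is a lower bound on the full conditional densities. Since $|b_k|\le w_k(g_{-k}\vee h_{-k})$,

$$
\|b\|_1\le B\,(g\vee h),\qquad |b\cdot\nabla L|\le M\,(g\vee h), \tag{6}
$$

where $\|\cdot\|_1$ is the $\ell^1$ norm on $\mathbb R^d$.

**Theorem 3.** *Assume (C). The following hold for every $c>0$ and every choice of weights.*

*(i) The survival probability satisfies $a\le p\le(2+M)a$.*

*(ii) For every $u\ge0$,*

$$
\mu\big(L>(1+M)u+M\big)-(2+M)e^{-u}\le\|\hat\mu-\mu\|_{\mathrm{TV}}\le\mu(L>0).
$$

*(iii) Given $S$, the trajectory passes through a point whose law is at most $(2+M)\omega$, and its length satisfies*

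$$
\mathbb E\Big[\int_0^1\|\dot X_t\|_1\,dt\ \Big|\ S\Big]\le B\Big[2+4(1+M)\Big(2+\int|L|\,d\omega\Big)\Big].
$$

If all first partial derivatives of $\log f$ and $\log g$ are bounded by $\beta$, then $B\le e^\beta$ and $M\le2\beta e^\beta$ in every dimension. Part (ii) then says that the sampler is accurate only if a fixed multiple of $g$ dominates $cf$ on most of the mass of $\mu$. The expected number of trajectories per sample is $1/p\ge1/c$.

The proof uses two lemmas. In both, $b$ may be any $C^1$ flux with divergence $g-h$, and $\Lambda\in C^1(Q)$ is any function satisfying

$$
|b\cdot\nabla\Lambda|\le M_\Lambda\,(g\vee h) \tag{7}
$$

for a constant $M_\Lambda$. Set $\tau=1/(1+e^\Lambda)$. On $S$, the function $t-\tau(X_t)$ is negative at 0 and positive at 1. Let $\sigma$ be its first zero, and let $Y=X_\sigma$.

**Lemma 4.** *Under (7), for every Borel set $E\subset Q$,*

$$
\mathbb P(S,\,Y\in E)\le\int_E\big[(1-\tau)g+\tau h+M_\Lambda\tau(1-\tau)(g\vee h)\big].
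$$

*Proof.* By differentiable dependence on the initial time and position, the set $O=\{y:y\in A_{\tau(y)}\}$ is open and $\Psi(y)=T_{\tau(y)}^{-1}(y)$ is $C^1$ on $O$. Differentiating $T_{\tau(y)}(\Psi(y))=y$ gives

$$
\nabla T_{\tau(y)}(\Psi(y))\,\nabla\Psi(y)=\mathrm{Id}-v_{\tau(y)}(y)\,\nabla\tau(y)^T .
$$

Taking determinants and using (2),

$$
(g\circ\Psi)\,|\det\nabla\Psi|=|(1-\tau)g+\tau h-b\cdot\nabla\tau| .
$$

On the event in question, $X_0\in\Psi(E\cap O)$. The area formula bounds the probability of this by the integral of the last display over $E\cap O$, whether or not $\Psi$ is injective. Now use $\nabla\tau=-\tau(1-\tau)\nabla\Lambda$ and (7). □

On $S$, define

$$
\Theta_g=\int_0^1\frac{g}{\rho_t}(X_t)\,dt,\qquad \Theta_h=\int_0^1\frac{h}{\rho_t}(X_t)\,dt,\qquad\Theta=\Theta_g+\Theta_h .
$$

Any function satisfying (7) changes by at most $M_\Lambda\Theta$ along a surviving trajectory.

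**Lemma 5.** *Under (7), for every $u\ge0$,*

$$
\begin{aligned}
\mathbb P(S,\,\Theta_g>u+1)&\le(1+M_\Lambda)\Big[\int_{\Lambda\le1-u}h+e^{-u}\int_{\Lambda\ge-u}g\Big],\\
\mathbb P(S,\,\Theta_h>u+1)&\le(1+M_\Lambda)\Big[\int_{\Lambda\ge u-1}g+e^{-u}\int_{\Lambda\le u}h\Big].
\end{aligned}
$$

*Proof.* Let $t_1=1-e^{-u}$. Since $g/\rho_t\le1/(1-t)$, the interval $[0,t_1]$ contributes at most $u$ to $\Theta_g$. A survivor with $\Theta_g>u+1$ falls into at least one of three cases.

First, $\Lambda(X_1)\le1-u$. By (3), this has probability at most $\int_{\Lambda\le1-u}h$.

Second, $\Lambda(X_t)\ge-u$ throughout $[t_1,1]$. Then

$$
\int_{t_1}^1\Big(\frac g{\rho_t}\mathbf 1_{\{\Lambda\ge-u\}}\Big)(X_t)\,dt>1 .
$$

By Markov's inequality and (3), this has probability at most $e^{-u}\int_{\Lambda\ge-u}g$.

Third, $\Lambda(X_t)$ traverses $[-u,1-u]$ during $[t_1,1]$. Then

$$
\int_{t_1}^1\big(|v_t\cdot\nabla\Lambda|\,\mathbf 1_{\{-u\le\Lambda\le1-u\}}\big)(X_t)\,dt\ge1 .
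$$

By the same argument and (7), this has probability at most $M_\Lambda e^{-u}\int_{-u\le\Lambda\le1-u}(g+h)$.

Adding the three bounds proves the first inequality. For the second, repeat the argument with $t$ replaced by $1-t$, with $\Lambda$ replaced by $-\Lambda$, and with $g$ and $h$ exchanged. □

*Proof of Theorem 3.* By (6), we may take $\Lambda=L$ and $M_\Lambda=M$. Then $\tau=g/(g+h)$, and Lemma 4 gives

$$
\mathbb P(S,\,Y\in E)\le(2+M)\int_E\frac{gh}{g+h}\le(2+M)\int_E g\wedge h . \tag{8}
$$

Together with $p\ge a$, this proves (i) and the first assertion of (iii).

Wherever $L>0$, (6) gives $\frac d{dt}L(X_t)\le Mh/\rho_t\le M/t$. Since $1/\sigma=1+e^{L(Y)}$, on $S$ we have

$$
L(X_1)\le L(Y)_++M\log(1/\sigma)\le(1+M)L(Y)_++M. \tag{9}
$$

Put $r=(1+M)u+M$. A survivor with $L(X_1)>r$ has $L(Y)>u$. Hence (3) and (8) give

$$
p\le c\,\mu(L\le r)+(2+M)\int_{L>u}g\le c\big[\mu(L\le r)+(2+M)e^{-u}\big].
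$$

Also $p\ge a\ge c\,\mu(L\le0)$. Substituting both bounds into (5) proves (ii).

For $\Lambda=L$, the first bracket in Lemma 5 is at most $(e+1)\int h\wedge e^{-u}g$. Pointwise,

$$
\int_0^\infty h\wedge e^{-u}g\,du=(g\wedge h)(1+L_-).
$$

Integrating the tail bound gives $\mathbb E[\Theta_g;S]\le p+4(1+M)\int(g\wedge h)(1+L_-)$. The same bound holds for $\Theta_h$ with $L_+$ in place of $L_-$. Dividing by $p\ge a$,

$$
\mathbb E[\Theta\mid S]\le2+4(1+M)\Big(2+\int|L|\,d\omega\Big). \tag{10}
$$

By (6), the length of the trajectory is at most $B\Theta$. □

### 3.1 Tempered approximations to the output

Assume (C) with $f\ne g$. Let $\psi(s)=\log\int g^{1-s}f^s$, and let $\Pi_s$ be the probability measure with density proportional to $g^{1-s}f^s$. The mean and variance of $\log(f/g)$ under $\Pi_s$ are $\psi'(s)$ and $\psi''(s)>0$. Consequently, every $c$ with

$$
-\mathrm{KL}(\mu\,\|\,\nu)<\log c<\mathrm{KL}(\nu\,\|\,\mu)
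$$

equals $e^{-\psi'(s)}$ for exactly one $s\in(0,1)$. For $c=1$, this $s$ minimizes $\psi$. In that case $\mathrm{KL}(\Pi_s\|\nu)=\mathrm{KL}(\Pi_s\|\mu)=-\min\psi$ is the Chernoff information.

**Theorem 6.** *Assume (C) with $f\neq g$. Let $s\in(0,1)$ and $c=e^{-\psi'(s)}$, and define $\Delta$ by $a=\exp(-\mathrm{KL}(\Pi_s\|\nu)-\Delta)$. Then $0\le\Delta\le\frac12\sqrt{\psi''(s)}$, and for every choice of weights,*

$$
\mathrm{KL}(\hat\mu\,\|\,\Pi_s)\le M+\frac{(2+M)^2}{s}\,\Delta,\qquad
\mathrm{KL}(\hat\mu\,\|\,\mu)\ge\mathrm{KL}(\Pi_s\,\|\,\mu)-\log(2+M).
$$

In Corollaries 9 and 11 below, the first relative entropy is $O(\sqrt d)$ or smaller, while the second grows linearly in $d$.

*Proof.* The choice of $c$ means that $\int L\,d\Pi_s=0$. With $Z=\int g^{1-s}h^s$, it follows that $\mathrm{KL}(\Pi_s\|\nu)=-\log Z$ and $\mathrm{KL}(\Pi_s\|\mu)=\log(c/Z)$.

Let $U=sL_++(1-s)L_-$. Then $g\wedge h=e^{-U}g^{1-s}h^s$, so

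$$
e^{-\Delta}=\int e^{-U}d\Pi_s,\qquad \frac{d\omega}{d\Pi_s}=e^{\Delta-U}. \tag{11}
$$

Jensen's inequality gives

$$
0\le\Delta\le\int U\,d\Pi_s=\tfrac12\int|L|\,d\Pi_s\le\tfrac12\sqrt{\psi''(s)}.
$$

Since $\mathrm{KL}(\omega\|\Pi_s)\ge0$, we also have $s\int L_+\,d\omega\le\int U\,d\omega\le\Delta$.

By Theorem 1, the density of $\hat\mu$ is $h\mathbf 1_{A_1}/p$. Therefore

$$
\mathrm{KL}(\hat\mu\,\|\,\Pi_s)=\log(Z/p)+(1-s)\int L\,d\hat\mu . \tag{12}
$$

The first term is at most $\Delta$. By (8) and (9),

$$
\int L\,d\hat\mu\le M+(1+M)(2+M)\int L_+\,d\omega\le M+(2+M)^2\Delta/s .
$$

This proves the upper bound. The lower bound follows from (5) and $p\le(2+M)Z$. □

### 3.2 Other choices of flux

We now take $c=1$ and ask whether another formula for $b$ could prevent the loss. Let $N(x)=\{y\in K:y_k=x_k\text{ for some }k\}$. This set contains every coordinate line through $x$, and indeed every coordinate plane through $x$ of dimension less than $d$.

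**Proposition 7.** *Let $g=1$ on $K$. Suppose that each positive smooth probability density $f$ on $K$ is assigned a flux $b[f]\in C^1(K;\mathbb R^d)$ with $\operatorname{div}b[f]=1-f$. If $b[f](x)$ depends only on $x$ and the restriction of $f$ to $N(x)$, then $p<1$ for some $f$.*

*Proof.* Suppose that $p=1$ for every $f$. The outward normal component of $b[f]$ cannot be positive in the interior of a face, since nearby trajectories would leave. Its integral over the boundary is zero, so it vanishes.

For $x\in K$, choose a density $f$ equal to $1/2$ on a neighborhood of $N(x)$, by placing the remaining mass in a small ball elsewhere. Set $b^*(x)=b[f](x)$. This value does not depend on the choice of $f$, and the same $f$ serves for all points near $x$. Thus $b^*$ is $C^1$, has divergence $1/2$, and has no normal component on the faces. This contradicts the divergence theorem. □

The loss can nevertheless be made small with a single one-dimensional integral, provided the other coordinates are periodic. We use the classical averaging argument for an irrational rotation. Such rotations also underlie the deterministic Gibbs sampler of Neklyudov et al. [2021]. Write $\mathbb T=\mathbb R/\mathbb Z$.

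**Theorem 8.** *Let $f,g$ be positive $C^1$ probability densities on $\mathbb T^{d-1}\times[0,1]$, and let $c=1$. Let $\alpha\in\mathbb R^{d-1}$ satisfy $n\cdot\alpha\ne0$ for every nonzero integer vector $n$. Replace the flux in (1) by*

$$
b(y,z)=\Big(\kappa\alpha,\ \int_0^z(g-f)(y,u)\,du\Big).
$$

*Then $\|\hat\mu-\mu\|_{\mathrm{TV}}=1-p\to0$ as $\kappa\to\infty$.*

*Proof.* The divergence is still $g-f$, so (3) holds, and (5) holds whenever $p>0$. The function $r=g_{-d}-f_{-d}$ is continuous and has mean zero. Given $\varepsilon>0$, choose a trigonometric polynomial $q$ of mean zero with $|q-r|\le\varepsilon$. Dividing its Fourier coefficients by $2\pi i\,n\cdot\alpha$ gives a smooth solution of $\alpha\cdot\nabla\phi=q$.

Take $\kappa>\|\phi\|_\infty/\varepsilon$ and set $W(y,z)=1-z+\phi(y)/\kappa$. Then $|W-(1-z)|\le\varepsilon$ and

$$
b\cdot\nabla W=q(y)-r(y)+\int_z^1(g-f)(y,u)\,du .
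$$

Let $C=\max(f\vee g)\ge1$. On $\{W\le2\varepsilon\}$ we have $1-z\le3\varepsilon$. This set therefore has volume at most $3\varepsilon$, and $|b\cdot\nabla W|\le(1+3C)\varepsilon$ on it.

The face $z=0$ is invariant, so a trajectory can be lost only at $z=1$, where $W\le\varepsilon$. A lost trajectory either starts in $\{W\le2\varepsilon\}$ or traverses the range $\varepsilon\le W\le2\varepsilon$. Markov's inequality and (3) give

$$
1-p\le3C\varepsilon+\frac1\varepsilon\int_{W\le2\varepsilon}|b\cdot\nabla W|\le15C\varepsilon .\qquad\square
$$

Every such repair has a cost. Lemma 4 applies to any $C^1$ flux with the correct divergence, and the proof of (8) gives $\sup|b\cdot\nabla L|/(g\vee h)\ge p/a-2$. If the overlap $a$ is exponentially small, a survival probability bounded away from zero requires this ratio to be exponentially large.

## 4 High-dimensional examples

### 4.1 Product distributions

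Assume (P), with $f_0,g_0$ fixed as $d\to\infty$. For $s\in(0,1)$, let $\pi_s$ have density proportional to $g_0^{1-s}f_0^s$, and define

$$
m_s=\int\log(f_0/g_0)\,d\pi_s,\qquad H_s=\mathrm{KL}(\pi_s\,\|\,g_0).
$$

Both are finite, since $\log(f_0/g_0)$ has exponential moments of orders $-s$ and $1-s$ under $\pi_s$. Correct normalization corresponds to $m_s=0$, and $H_s$ is then the Chernoff information of $f_0$ and $g_0$. In this section the weights may depend arbitrarily on $d$.

**Corollary 9.** *Assume both (C) and (P), fix $s\in(0,1)$, and let $c=e^{-dm_s}$. Then*

$$
\log p=-dH_s-\tfrac12\log d+O(1),\qquad
\mathrm{KL}(\hat\mu\,\|\,\pi_s^{\otimes d})=\tfrac12\log d+O(1),
$$

*and the expected $\ell^1$ length of a surviving trajectory is $O(1)$. The constants depend only on $f_0,g_0,s$.*

*Proof.* The constants $B$ and $M$ do not depend on $d$. Under $\Pi_s=\pi_s^{\otimes d}$, the variable $L$ is a sum of $d$ independent copies of a bounded, centered, nonconstant variable. The Berry–Esseen theorem gives $\Pi_s(|L|\le z)\le C(1+z)/\sqrt d$ for all $z\ge0$. It also gives $\Pi_s(|L|\le z_0)\ge1/\sqrt d$ for some fixed $z_0$ and all large $d$.

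By (11), it follows that $\Delta=\frac12\log d+O(1)$ and $\int|L|\,d\omega=O(1)$. Theorem 3 now gives the assertions about $p$ and the length. Finally, $|L(X_1)|\le|L(Y)|+M\Theta$ has bounded conditional expectation by (8) and (10), so (12) gives the relative entropy. □

The next result needs no bounds at the endpoints of $I$ and allows a subexponential error in the normalization.

**Theorem 10.** *Assume (P), fix $s\in(0,1)$, and suppose $\log c=-dm_s+o(d)$. Then $d^{-1}\log p\to-H_s$. Moreover, for every bounded continuous $\varphi:I\to\mathbb R$ and every $\eta>0$,*

$$
\mathbb P\Big(\Big|\frac1d\sum_{k=1}^d\varphi(X_{1,k})-\int\varphi\,d\pi_s\Big|>\eta\ \Big|\ S\Big)\to0 .
$$

*The same holds with $X_0$ in place of $X_1$.*

For $g_0=\mathrm N(0,1)$ and $f_0=\mathrm N(m,1)$ with $m\neq0$, we have $\pi_s=\mathrm N(sm,1)$, $m_s=(s-\frac12)m^2$ and $H_s=s^2m^2/2$. Taking $s=1/2$ gives the example in the introduction. The assertion about $X_0$ shows that even this half of the shift comes from the filter, since the survivors already have it at time 0.

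*Proof of Theorem 10.* Write $\pi=\pi_s$ for both the measure and its density. Set $H=H_s$, $\ell=\log(f_0/g_0)-m_s$ and $h_0=e^{-m_s}f_0$. Then $\int\ell\,d\pi=0$ and

$$
e^{s\ell}g_0=e^{-(1-s)\ell}h_0=e^{-H}\pi,\qquad h=e^{o(d)}h_0^{\otimes d}. \tag{13}
$$

For a function $\phi$ on $I$, write $\Sigma_\phi(x)=\sum_k\phi(x_k)$. Since $\ell$ has finite variance under $\pi$, (4), (13) and Jensen's inequality give

$$
p\ge e^{-dH-o(d)}\int e^{-|\Sigma_\ell|}\,d\pi^{\otimes d}\ge e^{-dH-o(d)} . \tag{14}
$$

Let $F_0,G_0$ be the distribution functions of $f_0,g_0$. Then

$$
b_k(x)=w_k\Big[g(x)\frac{G_0(x_k)}{g_0(x_k)}-h(x)\frac{F_0(x_k)}{f_0(x_k)}\Big].
$$

If $\phi$ is $C^1$ and $\phi'$ has compact support, then $\Sigma_\phi$ satisfies (7) with the constant $M_\phi=\sup|\phi'|/(f_0\wedge g_0)$, which does not depend on $d$.

Choose $\chi_n\in C_c^1(I)$ with $0\le\chi_n\le1$ and $\chi_n\to1$ pointwise, and put $\ell_n=\chi_n\ell$. Since $e^{r\ell_n}\le1+e^{r\ell}$ for every real $r$, dominated convergence shows that for bounded $\phi$,

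$$
\lim_n\int e^{\phi+s\ell_n}g_0=\lim_n\int e^{\phi-(1-s)\ell_n}h_0=e^{-H}\int e^\phi\,d\pi. \tag{15}
$$

We first bound $p$ and $\Theta$. Given $\delta>0$, use (15) with $\phi=0$ to fix $n$ such that $\Lambda=\Sigma_{\ell_n}$ satisfies

$$
R:=\int\big(e^{s\Lambda}g+e^{-(1-s)\Lambda}h\big)\le e^{-d(H-\delta)}
$$

for all large $d$. We have $1-\tau\le e^{s\Lambda}$ and $\tau\le e^{-(1-s)\Lambda}$, so Lemma 4 gives $p\le(1+M_{\ell_n})R$. With (14), this proves $d^{-1}\log p\to-H$.

Applying the exponential Markov inequality to the four integrals in Lemma 5 gives

$$
\mathbb P(S,\,\Theta>2u+2)\le2e(1+M_{\ell_n})R\,e^{-(s\wedge(1-s))u}.
$$

Take $u=\varepsilon d/3$ and $\delta<(s\wedge(1-s))\varepsilon/3$, and divide by (14). We obtain

$$
\mathbb P(\Theta>\varepsilon d\mid S)\to0\quad\text{for every }\varepsilon>0. \tag{16}
$$

Now let $\varphi\in C^1_c(I)$. Put $\phi=\theta(\varphi-\int\varphi\,d\pi-\eta)$, with $\theta>0$ small enough that $\int e^\phi d\pi<1$. By (15), we can choose new values of $n$ and $\delta>0$ such that $\phi_0=\phi+s\ell_n$ and $\phi_1=\phi-(1-s)\ell_n$ satisfy

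$$
\int e^{\phi_0}g_0\le e^{-H-2\delta},\qquad\int e^{\phi_1}h_0\le e^{-H-2\delta}.
$$

Consider a survivor with $\Sigma_\phi(X_1)\ge0$ and $M_{\phi_0}\Theta\le\delta d$. There are two cases.

If $\Sigma_{\ell_n}(X_1)\le0$, then $\Sigma_{\phi_1}(X_1)\ge0$. By (3), this has probability at most $\int e^{\Sigma_{\phi_1}}h\le e^{-d(H+2\delta)+o(d)}$.

Otherwise $\Sigma_{\phi_0}(X_1)\ge0$, and hence $\Sigma_{\phi_0}(X_0)\ge-\delta d$. This has probability at most $e^{\delta d}\int e^{\Sigma_{\phi_0}}g\le e^{-d(H+\delta)}$.

Both probabilities are $o(p)$ by (14). Together with (16), this gives $\mathbb P(\Sigma_\phi(X_1)\ge0\mid S)\to0$. Repeating the argument for $-\varphi$ proves the claim for $\varphi\in C_c^1(I)$, and (16) transfers it to $X_0$. Since $\pi$ is a probability measure on $I$, approximation on compact intervals of $\pi$-measure close to 1 extends both claims to bounded continuous $\varphi$. □

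### 4.2 Bayesian generalized linear models

Independence of the coordinates is not needed for Theorem 6. Consider a uniform prior on $K$ and a log-concave likelihood. The posterior $f$ is then log-concave, and $\Pi_s$ is the posterior obtained by raising the likelihood to the power $s$. For logistic regression with predictors $z_i\in\mathbb R^d$, we have $|\partial_k\log f|\le\sum_i|z_{ik}|$. The derivative bound below therefore covers sparse designs whose columns have bounded $\ell^1$ norm.

**Corollary 11.** *Assume (C), with $g=1$, $c=1$ and $f$ log-concave. Suppose that $|\partial_k\log f|\le\beta$ for all $k$ and that $\mathrm{KL}(\mu\,\|\,\nu)\ge\gamma d$, where $\gamma>0$. Put $\gamma_*=\gamma-\log(1+\gamma)$. Then there is $s\in[\gamma_*/\beta,\,1/(1+\gamma)]$ such that, for every choice of weights,*

$$
p\le(2+\beta e^\beta)e^{-\gamma_*d},\qquad \mathrm{KL}(\hat\mu\,\|\,\Pi_s)\le C\sqrt d,\qquad \mathrm{KL}(\hat\mu\,\|\,\mu)\ge\gamma_*d-C,
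$$

*where $C$ depends only on $\beta$ and $\gamma$.*

*Proof.* A random vector $\xi\in\mathbb R^d$ with log-concave density $q$ satisfies $\operatorname{Var}(\log q(\xi))\le d$ (see [Fradelizi et al., 2016]). Applied to $\Pi_r$, this gives $\psi''(r)\le d/r^2$. Since $\psi'(1)\ge\gamma d$,

$$
\psi'(r)\ge d\,(1+\gamma-1/r),\qquad0<r\le1 .
$$

The minimizer $s$ of $\psi$ is therefore at most $1/(1+\gamma)$. Because $\psi(1)=0$,

$$
-\psi(s)\ge d\int_{1/(1+\gamma)}^1(1+\gamma-1/r)\,dr=\gamma_*d .
$$

The function $\log f$ vanishes somewhere on $K$, so $|\log f|\le\beta d$. Thus $-\psi(s)\le s\beta d$, which gives $s\ge\gamma_*/\beta$. Now apply Theorems 3 and 6, using $M\le\beta e^\beta$, $a\le e^{\psi(s)}$ and $\Delta\le\sqrt d/(2s)$. □

## 5 Conclusion

The coordinatewise Dacorogna–Moser flow can lose trajectories even when it is solved exactly, so this source of instability is inherent to the method. Discarding those trajectories is a rejection step. For positive $C^1$ densities on the cube, the step is exact when the normalizing constant is sufficiently overestimated. With bounded log-derivatives, its success probability exceeds that of ordinary rejection by at most a dimension-free factor. In the high-dimensional examples of Section 4, correct normalization makes the output follow a tempered distribution instead of the target.

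Two questions remain. Theorem 8 removes the loss asymptotically in a fixed dimension, but we have not determined the cost of discretizing the resulting fast flow. Our proofs also rely on the linear interpolation between $g$ and $h$, and they do not identify the survivors of the coordinatewise flow along a geometric path.

## References

R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31(4):1015–1027, 1960.

Andrew R. Barron and Xi Luo. Adaptive annealing. In *Proceedings of the 45th Allerton Conference on Communication, Control, and Computing*, 2007.

Adam Block and Yury Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *arXiv preprint arXiv:2302.04658*, 2023.

Austin Brown and Jeffrey S. Rosenthal. Monte Carlo with approximate solutions to Dacorogna–Moser flows. Preprint, May 2025.

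Louis-Pierre Chaintron and Matteo Picco. A Dacorogna–Moser construction of transport maps on $\mathbb R^d$ with application to geodesics on the space of couplings. *arXiv preprint arXiv:2607.23241*, 2026.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

Imre Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12(3):768–793, 1984.

Bernard Dacorogna and Jürgen Moser. On a partial differential equation involving the Jacobian determinant. *Annales de l'Institut Henri Poincaré C, Analyse non linéaire*, 7(1):1–26, 1990.

Matthieu Fradelizi, Mokshay Madiman, and Liyao Wang. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, pages 45–60. Birkhäuser, 2016.

Jeremy Heng, Arnaud Doucet, and Yvo Pokern. Gibbs flow for approximate transport with applications to Bayesian computation. *arXiv preprint arXiv:1509.08787*, 2015. Section numbers refer to the 2015 version.

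Kirill Neklyudov, Roberto Bondesan, and Max Welling. Deterministic Gibbs sampling via ordinary differential equations. *arXiv preprint arXiv:2106.10188*, 2021.

Luke Tierney. Markov chains for exploring posterior distributions. *Annals of Statistics*, 22(4):1701–1728, 1994.

Eugene Wigner. The transition state method. *Transactions of the Faraday Society*, 34:29–41, 1938.
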